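# Inference on Average Effects with Many Weak Instruments and Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Instrumental variable analyses often impose a constant effect. This paper studies a fixed-weight average of $k$ cell-specific effects when only their variance is bounded and the first stages are unknown. In the Gaussian model with known error covariances, a generalized ridge estimator gives a confidence interval (CI) that is valid in finite samples for all first stages. Suppose the standardized first stages are bounded i.i.d. draws that are strong enough to identify a constant effect. Then the length of this CI is optimal among all valid CIs up to a factor $k^{o(1)}$, and up to a constant if the first stages shrink polynomially. For a fixed variance bound, and first stages drawn from a rescaled fixed distribution with compact infinite support, we obtain the exact limit of the optimal length. It is a step function of instrument strength, with thresholds at concentration $k^{1/2},k^{3/4},k^{5/6},\ldots$ and heights determined by a Christoffel function. With mean-zero first stages, the optimal length diverges between $k^{1/2}$ and $k^{3/4}$, although a constant effect is consistently estimable there.

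**Key words:** heterogeneous treatment effects, many weak instruments, bias-aware inference, moment problem

**JEL classification codes:** C12, C21, C26.

## 1 Introduction

Researchers who want an average treatment effect often estimate a specification with one effect for everyone, because the data say little about the effect in some parts of the population. Kwon and Sun (2026) show how to assess this practice. They bound the variance of the conditional average effects (VCATE) by $C^2$ and use a ridge regression, `regulaTE`, to obtain a CI that allows for the resulting bias. Their method requires knowing where the data are uninformative. In their designs, overlap can be read from the regressors.

With instrumental variables (IV), this knowledge is missing. A cell is uninformative when its first stage is near zero, and with many weak first stages one cannot tell which cells these are. Even the share of such cells is hard to learn. The worst-case bias of an IV estimator is therefore itself unknown.

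This paper determines how much a VCATE bound delivers in that situation. We work in the Gaussian IV model with $k$ independent cells and known error covariances. There are three results.

First, we construct a CI that is valid for every $k$ and every vector of first stages (Theorem 1). It weights each cell by a function $w$ of its unobserved first stage, and it estimates the dispersion of these weights by deconvolution.

Second, we characterize the shortest attainable length (Theorem 2). Suppose the first stages are i.i.d. from a distribution $G$ with bounded support, and that they would identify a constant effect. The squared half-length is then governed by the ridge problem

$$
\min_{w(0)=0,\ \mathbb E_Gw=1}\; C^2\operatorname{Var}_G(w)+\Big(\frac1k+\frac{C^2}{\sqrt k}\Big)\|w\|^2 ,
$$

where $\|\cdot\|$ is a Gaussian kernel norm. The term $1/k$ reflects sampling noise. The term $C^2/\sqrt k$ is the cost of not knowing the first stages. Our CI attains this value up to a constant without knowledge of $G$. No valid CI improves on it by more than a factor $k^{o(1)}$, even at constant effects. The factor is a constant when the first stages shrink polynomially.

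Third, we obtain exact constants when $C$ is fixed and $G$ is a rescaling of a fixed distribution with compact infinite support (Theorem 3). Let the concentration parameter be of order $k^\gamma$. Under constant effects, $\gamma>1/2$ suffices for consistency. Under bounded heterogeneity there are infinitely many thresholds, $\gamma=1-1/(2d)$ for $d=1,2,\ldots$. Between the $d$th threshold and the next, the optimal half-length tends to

$$
C\sqrt{\Lambda_d/(1-\Lambda_d)},
$$

where $\Lambda_d$ is the supremum of the mass at zero compatible with the first $2d$ moments of $G$. Weak instruments thus cost as much as a complete failure of overlap in a share $\Lambda_d$ of the population, even if no first stage is zero. When the first stages are uniform on a fixed interval $[0,b]$, so that $\gamma=1$, the optimal half-length is asymptotic to $2C\log\log k/\log k$.

**Related literature.** First, the VCATE bound, the use of ridge weights, and the sensitivity analysis come from Kwon and Sun (2026), who build on Donoho (1994), Armstrong and Kolesár (2018), and Armstrong, Kolesár, and Kwon (2023). That theory needs a mean that is linear in the parameters, whereas the IV reduced form is a product of two unknowns. Vilfort (2026) infers heterogeneity from the data to cover a class of weighted estimands.

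Second, Chao and Swanson (2005) and Mikusheva and Sun (2022) establish the $\sqrt k$ threshold under constant effects. Evdokimov and Kolesár (2018), Boot and Nibbering (2024), Yap (2025), and Vestre (2026) allow heterogeneous effects with many or weak instruments. Their estimands weight effects by the first stage. Here the researcher fixes the weights.

Third, the tools come from work on functionals of normal means. Unbiased estimation by deconvolution goes back at least to Stefanski (1989). The lower bounds use moment matching, as in Lepski, Nemirovski, and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2020). The closest statistical problem is inference on the share of zero means (Jin, 2008; Carpentier and Verzelen, 2019). The link between the largest atom and the Christoffel function is classical (Akhiezer, 1965), and we use the quadrature construction of Golub (1973).

The model is in Section 2. Section 3 constructs the CI and states its optimality, Section 4 evaluates its length, and Section 5 concludes. Proofs are in the Appendix.

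## 2 Setup

For cells $j=1,\ldots,k$ we observe

$$
X_j=\pi_j+u_j,\qquad Y_j=\pi_j\tau_j+s_ju_j+\sigma_jv_j, \tag{1}
$$

where all $u_j$ and $v_j$ are independent standard normal. The first stages $\pi_j$ and effects $\tau_j$ are unknown. The constants $s_j$ and $\sigma_j>0$ are known, and we choose the units of the outcome so that $|s_j|+\sigma_j\le1$. Given known weights $f_j\ge0$ that sum to one, the target is

$$
\beta=\sum_jf_j\tau_j .
$$

Write $n=1/\max_jf_j$, so that $n=k$ under equal weights.

### 2.1 Stratified IV design

Suppose an instrument is randomly assigned within sites or covariate cells. Let $X_j$ and $Y_j$ be the first-stage and reduced-form estimates in cell $j$, both divided by the first-stage standard error. Model (1) is their usual normal approximation, $\tau_j$ is the cell's local average treatment effect, and $\sum_j\pi_j^2$ is the concentration parameter.

With equal weights, $\beta$ is the effect in the average site. With population shares as weights, it is the average treatment effect under the conditions of Angrist and Fernández-Val (2013) or Wang and Tchetgen Tchetgen (2018).

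If the first stages were known, the data would reduce to $Y_j-s_ju_j\sim N(\pi_j\tau_j,\sigma_j^2)$. This is the Gaussian discrete-covariate model of Kwon and Sun (2026), with $\pi_j^2$ in the role of overlap.

### 2.2 Bounding heterogeneity

The parameter space is

$$
\Theta_C=\Big\{(\pi,\tau)\in\mathbb R^{2k}:\ \sum_jf_j(\tau_j-\beta)^2\le C^2\Big\}.
$$

Some such restriction is needed, because a single cell with $f_j>0$ and $\pi_j=0$ would otherwise leave $\beta$ arbitrary.

For a function $w$, let $m(w)$ and $V(w)$ be the $f$-weighted mean and variance of $w(\pi_1),\ldots,w(\pi_k)$. By the Cauchy–Schwarz inequality,

$$
\Big|\sum_jf_jw(\pi_j)\tau_j-\beta\,m(w)\Big|\le C\sqrt{V(w)}. \tag{2}
$$

In a balanced design, pooled IV corresponds to $w(x)\propto x$, and jackknife IV with fully interacted instruments to $w(x)\propto x^2$. The choice $w\equiv1$ has no bias, but it is unavailable. The data carry no information on $\tau_j$ when $\pi_j=0$, so we require $w(0)=0$.

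## 3 Heterogeneity-aware confidence intervals

### 3.1 The procedure

For $l\ge1$ define

$$
e_l(x)=\frac{x^le^{-x^2/16}}{\sqrt{8^l\,l!}} .
$$

Let $\mathcal H$ consist of the functions $w=\sum_{l\ge1}c_le_l$ with real coefficients and $\|w\|^2:=\sum_lc_l^2<\infty$. Since $\sum_{l\ge1}e_l(x)^2=1-e^{-x^2/8}$,

$$
|w(x)|\le\|w\|\min\{1,|x|\}. \tag{3}
$$

Let $\nu=N(0,1/8)$, and let $\mathrm{He}_l$ be the probabilists' Hermite polynomials. Set $\tilde w(\omega)=\sum_lc_l(-\mathrm i)^l\mathrm{He}_l(\sqrt8\,\omega)/\sqrt{l!}$. Then

$$
w(x)=\int\tilde w(\omega)e^{\mathrm i\omega x}\,d\nu(\omega),\qquad \int|\tilde w|^2d\nu=\|w\|^2,\qquad\int\tilde w\,d\nu=0. \tag{4}
$$

From the data, form

$$
\hat\varphi(\omega)=\sum_jf_je^{\mathrm i\omega X_j+\omega^2/2},\qquad
\hat\psi(\omega)=\sum_jf_j\int_0^\omega(\mathrm iY_j+ts_j)e^{\mathrm itX_j+t^2/2}\,dt .
$$

The three unknown quantities in (2) are estimated by the real numbers

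$$
\hat y(w)=\int\tilde w\hat\psi\,d\nu,\qquad \hat m(w)=\int\tilde w\hat\varphi\,d\nu,
$$

$$
\hat V(w)=\iint\tilde w(\omega)\tilde w(\omega')\hat\varphi(\omega+\omega')\,d\nu(\omega)\,d\nu(\omega')-\hat m(w)^2 .
$$

Fix $\alpha\in(0,1/2)$, and put $\varepsilon=(\alpha n)^{-1/2}$ and $\varepsilon'=3\varepsilon+\varepsilon^2$. For $w$ with $\hat m(w)=1$, consider the interval $\hat y(w)\pm\chi_C(w)$, where

$$
\chi_C(w)=\frac{C\big(\hat V(w)+\varepsilon'\|w\|^2\big)_+^{1/2}+\varepsilon\|w\|\big(1+2C+|\hat y(w)|\big)}{1-\varepsilon\|w\|} \tag{5}
$$

if $\varepsilon\|w\|<1$, and $\chi_C(w)=\infty$ otherwise.

**Theorem 1 (Finite-sample validity).** *In model (1), for every $k$ and every $(\pi,\tau)$, the following event has probability at least $1-\alpha$:*

$$
|\hat y(w)-\beta|\le\chi_C(w)\quad\text{for all }w\in\mathcal H\text{ with }\hat m(w)=1\text{ and all }C\text{ with }(\pi,\tau)\in\Theta_C .
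$$

Because the statement is simultaneous in $w$, the weights can be chosen from the same data.

#### 3.1.1 Choosing the penalty parameter

Let $\hat w_\lambda$ minimize $C^2\hat V(w)+\lambda\|w\|^2$ subject to $\hat m(w)=1$. In the coordinates $(c_l)$, the resulting estimator is

$$
\hat y(\hat w_\lambda)=\frac{\hat m'(C^2\hat V+\lambda\,\mathrm{Id})^{-1}\hat y}{\hat m'(C^2\hat V+\lambda\,\mathrm{Id})^{-1}\hat m}.
$$

We discard $\lambda$ if $\hat m=0$ or if $C^2\hat V+\lambda\,\mathrm{Id}$ is not positive definite. Define

$$
\lambda_C=\frac1k+\frac{C^2}{\sqrt k}.
$$

Among $\lambda\in\{2^l\lambda_C:l=0,\ldots,k\}$, select the value with the shortest interval, and denote its half-length by $\hat\chi$. If every value is discarded, report the real line. By Theorem 1, this CI has coverage at least $1-\alpha$ on $\Theta_C$.

### 3.2 Optimality among all confidence intervals

Coverage is required at every fixed parameter. Length is evaluated under the following many-instrument sequences, in which the parameters are drawn independently of the errors.

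**Assumption 1.** As $k\to\infty$, for a fixed constant $M\ge1$:

(a) $f_j\le M/k$ and $\sigma_j\ge1/M$ for all $j$.

(b) The $\pi_j$ are i.i.d. from a distribution $G=G_k$ on $[-\mu_k,\mu_k]$, where $\mu_k\le M$.

(c) $k\{(\mathbb E_G\pi)^2+(\mathbb E_G\pi^2)^2\}\to\infty$.

Condition (c) holds if the pooled first stage is strong or if the concentration parameter grows faster than $\sqrt k$. If the expression in (c) tends to zero instead, Lemma A.3 shows that data with a bounded constant effect cannot be distinguished from data with $\pi=0$.

For $A>0$ define

$$
L(A)^2=\min\big\{C^2\operatorname{Var}_G(w)+A\lambda_C\|w\|^2:\ w\in\mathcal H,\ \mathbb E_Gw=1\big\}. \tag{6}
$$

The function $L(A)$ is nondecreasing, and $L(A)/\sqrt A$ is nonincreasing.

**Theorem 2 (Optimal length).** *Suppose model (1) and Assumption 1 hold, and let $C=C_k\ge0$ be any sequence.*

*(i) Let the effects, which may depend on $\pi$, satisfy $(\pi,\tau)\in\Theta_C$ and $|\beta|\le M$. For every $A_k\to\infty$,*

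$$
\hat\chi\le(1+o_p(1))\,L(A_k).
$$

*In particular, $\hat\chi=O_p(L(1))$.*

*(ii) Let $a_k=k^{-1/\sqrt{\log\log k}}$. If $\mu_k=O(k^{-c})$ for some $c>0$, any positive sequence $a_k\to0$ may be used instead. Let $[\underline c,\overline c]$ be any CI with coverage at least $1-\alpha$ on $\Theta_C$. If $\tau_j=\beta_0$ for all $j$, with $|\beta_0|\le M$, then for every $\zeta\in(0,1)$ each of the events*

$$
\overline c\ge\beta_0+(1-\zeta)L(a_k),\qquad \underline c\le\beta_0-(1-\zeta)L(a_k)
$$

*has probability at least $1-\alpha-o(1)$. If $G$ is supported on $[0,\mu_k]$, this remains true when coverage is required only for nonnegative first stages.*

Since $L(a_k)\ge\sqrt{a_k}\,L(1)$, the two bounds differ by at most a factor $k^{o(1)}$. When the first stages shrink polynomially, no valid CI has length $o_p(L(1))$. Whenever $L(a_k)/L(A_k)\to1$, the leading constant is also exact.

The competing CI in (ii) may be nonlinear, may have random length, and may be designed with knowledge of $G$. The last sentence shows that knowing the sign of every first stage does not avoid the bound.

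## 4 Instrument strength and sensitivity analysis

### 4.1 Thresholds for the concentration parameter

Let $\xi$ have a fixed distribution with compact infinite support. Let the first stages be i.i.d. copies of

$$
\pi=k^{(\gamma-1)/2}\xi,\qquad 0<\gamma\le1, \tag{7}
$$

so that the concentration parameter is of order $k^\gamma$. For $d\ge1$, define

$$
B_d^2=\inf\{\operatorname{Var}p(\xi):\ p\text{ a polynomial of degree at most }d,\ p(0)=0,\ \mathbb Ep(\xi)=1\}.
$$

Expanding $p-1$ in the orthonormal polynomials $\phi_1,\phi_2,\ldots$ of $\xi$ gives

$$
B_d^{-2}=\sum_{l=1}^d\phi_l(0)^2. \tag{8}
$$

Thus $B_d^2=\Lambda_d/(1-\Lambda_d)$, where $\Lambda_d=1/\sum_{l=0}^d\phi_l(0)^2$ is the Christoffel function at zero. Each $B_d$ is positive. It is finite unless $d=1$ and $\mathbb E\xi=0$.

We say that the optimal half-length *is asymptotic to* $\ell_k$ if the bounds of Theorem 2 hold with $\ell_k$ in place of both $L(A_k)$ and $L(a_k)$. We say that it *is of order* $\ell_k$ if $\hat\chi=O_p(\ell_k)$ and part (ii) holds with any $o(\ell_k)$ sequence in place of $L(a_k)$.

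**Theorem 3 (Exact limits).** *Suppose model (1), Assumption 1(a), and (7) hold, and fix $C>0$.*

*(i) If $1-\frac1{2d}<\gamma<1-\frac1{2d+2}$ for an integer $d\ge1$ with $B_d<\infty$, the optimal half-length is asymptotic to $CB_d$.*

*(ii) If $\mathbb E\xi=0$ and $\frac12<\gamma\le\frac34$, it is of order $k^{3/4-\gamma}$. If $\mathbb E\xi\ne0$ and $\gamma\le\frac12$, it is of order $k^{1/4-\gamma/2}$.*

*(iii) Let $\gamma=1$, and let $\xi$ have a density that is bounded away from zero on some interval. Put $d_k=\log k/(2\log\log k)$. For every $\theta\in(0,1)$, the bounds of Theorem 2 hold with $CB_{\lfloor(1-\theta)d_k\rfloor}$ in place of $L(A_k)$ and $CB_{\lceil(1+\theta)d_k\rceil}$ in place of $L(a_k)$. The latter is at least $k^{-o(1)}$. If $\xi$ is uniform on $[0,b]$, the optimal half-length is asymptotic to $2C\log\log k/\log k$.*

The steps have a simple source. The $l$th moment of $\xi$ can be learned when $l(1-\gamma)<1$. Certifying that a polynomial weight of degree $d$ has small variance takes $2d$ moments.

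**Example (Uniform first stages).** If $\xi$ is uniform on $[0,1]$, then $\phi_l(0)^2=2l+1$ and $B_d=\{d(d+2)\}^{-1/2}$. The table reports the limiting optimal half-length divided by $C$.

| Range of $\gamma$ | $d$ | $\xi$ uniform on $[0,1]$ | $\xi$ uniform on $[-1,1]$ |
|---|---|---|---|
| $(1/2,\,3/4)$ | 1 | 0.577 | $\infty$ |
| $(3/4,\,5/6)$ | 2 | 0.354 | 0.894 |
| $(5/6,\,7/8)$ | 3 | 0.258 | 0.894 |
| $(7/8,\,9/10)$ | 4 | 0.204 | 0.630 |

On the first step, $CB_1=C\operatorname{sd}(\xi)/|\mathbb E\xi|$ is the worst-case bias of pooled IV. Interacting the instrument with the cells cannot shorten the limiting CI in that range. For symmetric $\xi$, the quadratic weights of jackknife IV are optimal on the second and third steps.

If $\xi$ has no atom at zero, these positive limits are entirely due to the unknown first stages. With $\pi$ known, one could average $Y_j/\pi_j$ over the cells with $|\xi_j|>t$. Letting $t\to0$ slowly makes both the variance and the bias bound (2) vanish, for every $\gamma>0$.

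### 4.2 Breakdown values

A sensitivity analysis reports the smallest $C$ at which the CI contains zero. Suppose the effect is a constant $\beta_0\ne0$.

On step $d$, Theorem 3(i) implies that no valid CI excludes zero with limiting probability above $\alpha$ once $C>|\beta_0|/B_d$. For $0<C<|\beta_0|/B_d$, the interval (5) with penalty of order $\lambda_C\log k$ excludes zero with probability tending to one. Indeed, the proof of Theorem 2(i) shows that its half-length is at most $CB_d+o_p(1)$ and its center is $\beta_0+o_p(1)$. The best attainable breakdown value is therefore $|\beta_0|/B_d$.

If $\mathbb E\xi=0$ and $1/2<\gamma<3/4$, the constant-effects analysis rejects zero with probability tending to one. Yet for any fixed $C>0$, no valid CI excludes zero with limiting probability above $\alpha$.

### 4.3 Unknown error distribution

The limit in Theorem 3(i) can be attained without normality or known covariances. Fix $d$. Suppose that splitting each cell gives pairs $(X_{ji},Y_{ji})$, $i=1,\ldots,2d$, that are independent across $(j,i)$, have mean $(\pi_j,\pi_j\tau_j)$, and have second moments at most $M$.

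Replace $\mathcal H$ by the polynomials $\sum_{l=1}^dc_lx^l$, with $\|w\|^2=\sum_lc_l^2$. Construct $\hat m$, $\hat V$, and $\hat y$ by substituting $X_{j1}\cdots X_{jl}$ for $\pi_j^l$ and $Y_{j1}X_{j2}\cdots X_{jl}$ for $\pi_j^l\tau_j$. Use (5) and the same grid of penalties, with $\varepsilon=\log k/\sqrt k$.

**Proposition 1.** *If $f_j\le M/k$, the coverage of this CI tends to one uniformly over $\Theta_C$ and the distributions just described. If, in addition, the first stages, $d$, and $C$ are as in Theorem 3(i), $(\pi,\tau)\in\Theta_C$, and $|\beta|\le M$, then $\hat\chi\le CB_d+o_p(1)$.*

## 5 Conclusion

A variance bound on treatment effects permits valid inference on a fixed-weight average with arbitrarily weak instruments. In the many-instrument Gaussian model, not knowing the first stages adds $C^2/\sqrt k$ to the ridge penalty. This term replaces the single identification threshold of the constant-effects model with an infinite sequence of thresholds.

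The results have three limits. The constants in (5) come from Markov's inequality, so the CI will be conservative at moderate $k$. Optimality is proved only for many cells with bounded first stages. When the first stages do not shrink polynomially, a factor $k^{o(1)}$ remains for general $G$.

## Appendix A. Proofs of Main Results

Section A.1 proves Theorem 1, and Section A.2 collects four lemmas. The remaining sections prove Theorems 2 and 3 and Proposition 1. The letter $K$ denotes a constant that may change from line to line. It depends only on $M$ and, in Sections A.4 and A.5, on the other fixed quantities in the statement.

### A.1 Proof of Theorem 1

Let $\delta_j=\tau_j-\beta$, $C_0^2=\sum_jf_j\delta_j^2$, and $\varphi(\omega)=\sum_jf_je^{\mathrm i\omega\pi_j}$. Define three errors:

- $Z_1$ is the $L^2(\nu)$ norm of $\hat\varphi-\varphi$.
- $Z_2$ is the $L^2(\nu\otimes\nu)$ norm of $(\hat\varphi-\varphi)(\omega+\omega')$.
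- $Z_3$ is the $L^2(\nu)$ norm of $\hat\psi-\beta(\hat\varphi-1)-\sum_jf_j\delta_j(e^{\mathrm i\omega\pi_j}-1)$.

By (2)–(4) and the Cauchy–Schwarz inequality, every $w\in\mathcal H$ satisfies

$$
|\hat m(w)-m(w)|\le Z_1\|w\|,\qquad|\hat V(w)-V(w)|\le(Z_2+2Z_1+Z_1^2)\|w\|^2, \tag{A.1}
$$

$$
|\hat y(w)-\beta\hat m(w)|\le C_0\sqrt{V(w)}+Z_3\|w\|. \tag{A.2}
$$

Let $g_j(t)=e^{\mathrm itu_j+t^2/2}$. Then $\mathbb Eg_j(t)=1$, $\mathbb Eg_j'(t)=0$, $\mathbb E|g_j(t)-1|^2=e^{t^2}-1$, and $\mathbb E|g_j'(t)|^2=(1+t^2)e^{t^2}$. Independence and $\sum_jf_j^2\le1/n$ give

$$
\mathbb EZ_1^2\le(2/\sqrt3-1)/n,\qquad \mathbb EZ_2^2\le(\sqrt2-1)/n .
$$

To bound $Z_3$, use $e^{\mathrm i\omega X+\omega^2/2}-1=\int_0^\omega(\mathrm iX+t)e^{\mathrm itX+t^2/2}dt$. The $j$th summand of $\hat\psi-\beta(\hat\varphi-1)$, without its weight $f_j$, equals

$$
\int_0^\omega e^{\mathrm it\pi_j}\big\{\mathrm i(\pi_j\delta_j+\sigma_jv_j)g_j(t)+(s_j-\beta)g_j'(t)\big\}\,dt .
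$$

Integrate the term in $\pi_j\delta_j$ by parts and subtract $\delta_j(e^{\mathrm i\omega\pi_j}-1)$. This leaves

$$
\delta_je^{\mathrm i\omega\pi_j}\{g_j(\omega)-1\}+(s_j-\beta-\delta_j)\int_0^\omega e^{\mathrm it\pi_j}g_j'(t)\,dt+\mathrm i\sigma_jv_j\int_0^\omega e^{\mathrm it\pi_j}g_j(t)\,dt .
$$

The expression has mean zero. We have $e^{\omega^2}-1\le\omega^2e^{\omega^2}$ and $\int_0^{|\omega|}(1+t^2)e^{t^2/2}dt=|\omega|e^{\omega^2/2}$. By Minkowski's inequality, its root mean square is at most $(1+|\beta|+2|\delta_j|)|\omega|e^{\omega^2/2}$, whatever the value of $\pi_j$. Since $\int\omega^2e^{\omega^2}d\nu=3^{-3/2}$,

$$
\mathbb EZ_3^2\le3^{-3/2}(1+|\beta|+2C_0)^2/n .
$$

The three numerical constants sum to less than one. By Markov's inequality, with probability at least $1-\alpha$, all of $Z_1$, $Z_2$, and $Z_3/(1+|\beta|+2C_0)$ are at most $\varepsilon$. On that event, for $\hat m(w)=1$ and $C\ge C_0$,

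$$
|\hat y(w)-\beta|\le C\big(\hat V(w)+\varepsilon'\|w\|^2\big)_+^{1/2}+\varepsilon\|w\|(1+2C+|\beta|).
$$

Substitute $|\beta|\le|\hat y(w)|+|\hat y(w)-\beta|$ and rearrange. ∎

### A.2 Auxiliary lemmas

We use two elementary inequalities. For $x\ge0$ and integers $d\ge0$,

$$
\sum_{l\ge d}\frac{x^l}{\sqrt{l!}}\le\sqrt2\,e^{x^2}\frac{x^d}{\sqrt{d!}}. \tag{A.3}
$$

This follows from $(d+l)!\ge d!\,l!$ and the Cauchy–Schwarz inequality. Next, for a fixed interval $T$ and a polynomial $q=\sum_lq_lx^l$ of degree at most $d$, where $d\ge1$,

$$
\sum_lq_l^2\le K_T^d\int_Tq^2. \tag{A.4}
$$

This follows by expanding $q$ in the Legendre polynomials of $T$, whose coefficients grow at most geometrically.

**Lemma A.1.** *Under Assumption 1, let $I=\sum_l(\mathbb E_Ge_l)^2$ and $m_2=\mathbb E_G\pi^2$. Then $m_2\le K\sqrt I$, $kI\to\infty$, and*

$$
A\lambda_C\le\frac{A\lambda_C}{I}\le L(A)^2\le\frac{KC^2}{\sqrt I}+\frac{A\lambda_C}{I}.
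$$

*Proof.* We have $\mathbb E_Ge_2\ge m_2/K$ and $|\sqrt8\,\mathbb E_Ge_1-\mathbb E_G\pi|\le Km_2$. Hence $(\mathbb E_G\pi)^2+m_2^2\le KI$, which gives the first two claims. Also $I\le1$. The smallest value of $\|w\|^2$ subject to $\mathbb E_Gw=1$ is $1/I$. By (3), the function attaining it has $\operatorname{Var}_G(w)\le m_2/I$. ∎

For a polynomial $p=\sum_{l\ge1}p_lx^l$, write $|p|_*^2=\sum_ll!\,p_l^2$.

**Lemma A.2 (Approximation).** *Let $\mu\le M$, $d\ge1$, and $r_d=\mu^{d+1}/\sqrt{(d+1)!}$.*

*(a) For every polynomial $p$ with $p(0)=0$, some $w\in\mathcal H$ satisfies $\|w\|\le K^d|p|_*$ and $|w-p|\le K^dr_d|p|_*$ on $[-\mu,\mu]$.*

*(b) Every $w\in\mathcal H$ differs from its Taylor polynomial of degree $d$ by at most $Kr_d\|w\|$ on $[-\mu,\mu]$.*

*Proof.* (a) Write $p(x)e^{x^2/16}=\sum_{l\ge1}b_lx^l$. Since $l!/(l-2i)!\le2^l4^i(i!)^2$,

$$
|b_l|\sqrt{l!}\le|p|_*\sum_{i\le l/2}\frac{\sqrt{l!/(l-2i)!}}{16^i\,i!}\le2^l|p|_* .
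$$

Take $w=e^{-x^2/16}\sum_{l\le d}b_lx^l$. Then $\|w\|^2=\sum_{l\le d}8^l\,l!\,b_l^2$, and (A.3) bounds the remainder.

(b) By (4), the $l$th Taylor coefficient of $w$ is at most $\|w\|(\int\omega^{2l}d\nu)^{1/2}/l!\le\|w\|/\sqrt{l!}$ in absolute value. Apply (A.3). ∎

**Lemma A.3 (Normal mixtures).** *Let $Q_0$ and $Q_1$ be compactly supported distributions on $\mathbb R^2$, with $Q_0$ supported in the centered ball of radius $K$. Suppose their moments of total degree $l$ differ by at most $K^l\Delta_l$. Let $\mathcal D^2$ be the chi-square divergence of $Q_1*N(0,\mathrm{Id})$ from $Q_0*N(0,\mathrm{Id})$. Then, for a larger $K$,*

$$
\mathcal D\le\sum_{l\ge1}K^l\Delta_l/\sqrt{l!}.
$$

*Proof.* The mixture densities relative to $N(0,\mathrm{Id})$ are $q_i(z)=\int e^{x'z-|x|^2/2}dQ_i(x)$. Since $q_0(z)\ge e^{-K|z|-K^2/2}$, the Cauchy–Schwarz inequality gives $\mathcal D\le K\|q_1-q_0\|_4$, with the norm taken under $N(0,\mathrm{Id})$.

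By the Hermite generating function, $q_1-q_0$ is the sum over $(i,i')$ of the corresponding moment difference times $\mathrm{He}_i(z_1)\mathrm{He}_{i'}(z_2)/(i!\,i'!)$. Gaussian hypercontractivity gives $\|\mathrm{He}_i\|_4\le3^{i/2}\sqrt{i!}$ (Janson, 1997, Chapter 5). Conclude by the triangle inequality and $i!\,i'!\ge(i+i')!/2^{i+i'}$. ∎

The next lemma is the Gauss–Radau construction of Golub (1973), with the degree chosen to keep the nodes bounded.

**Lemma A.4 (An atom at zero).** *Let $F$ be a distribution with infinite support in $[-R,R]$, and let $D\ge1$. There is a distribution $G'$ on $[-3R,3R]$ with the same first $2D$ moments as $F$ and with $\Lambda:=G'(\{0\})\in(0,1)$. There is also a polynomial $p$ of degree at most $D+1$ such that*

$$
p(0)=0,\qquad\mathbb E_Fp=1,\qquad\operatorname{Var}_F(p)=\Lambda/(1-\Lambda).
$$

*If $F$ is supported on $[0,R]$, then $G'$ is supported on $[0,3R]$.*

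*Proof.* The monic orthogonal polynomials of $F$ satisfy $P_{l+1}=(x-b_l)P_l-c_lP_{l-1}$, with $|b_l|\le R$ and $0<c_l\le R^2$. Consecutive ones have no common zero. If $|P_{D+1}(0)|\le R|P_D(0)|$, set $d=D$. Otherwise set $d=D+1$, in which case the recurrence gives $|P_{D+2}(0)|\le2R|P_{D+1}(0)|$. In both cases $z=P_{d+1}(0)/P_d(0)$ is defined and $|z|\le2R$.

Let $J$ be the matrix of multiplication by $x$, compressed to the orthonormal polynomials of degrees $0,\ldots,d$. It is symmetric and tridiagonal, with norm at most $R$. Form $J'$ by adding $z$ to its last diagonal entry. Then $\|J'\|\le3R$, and its characteristic polynomial $P_{d+1}-zP_d$ vanishes at zero.

Let $G'$ be the spectral measure of $J'$ at the first coordinate vector. For $l\le d$, applying $(J')^l$ to that vector gives the coordinates of $x^l$. Taking inner products shows that $G'$ and $F$ share their first $2d$ moments.

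Choose $q$ of degree at most $d$ that equals one at zero and vanishes at the other eigenvalues of $J'$. Then $\mathbb E_Fq=\mathbb E_Fq^2=\Lambda$. We have $\Lambda>0$ because $F$ has infinite support, and $\Lambda<1$ because $G'$ has a positive second moment. Take $p=(1-q)/(1-\Lambda)$.

If $F$ is supported on $[0,R]$, then $J$ is positive definite. Hence $J'$ is positive definite on a subspace of dimension $d$. It has $d$ positive eigenvalues, and the remaining one is zero. ∎

### A.3 Proof of Theorem 2

**Part (i).** Since $L$ is nondecreasing, we may decrease $A_k$, keeping $A_k\to\infty$, so that $\lambda=A_k\lambda_C$ lies on the grid. Write $L=L(A_k)$. Let $Q(w)$ be the objective in (6), $w^*$ its minimizer, and $\hat Q(w)=C^2\hat V(w)+\lambda\|w\|^2$. Lemma A.1 gives $L^2/\lambda=o(k)$. Also,

$$
C^2/\sqrt k+(1+C)^2/k=o(\lambda). \tag{A.5}
$$

At every point, $\varphi$ differs from the characteristic function of $G$ by at most $1/n$ in mean square. The argument for (A.1) therefore shows, uniformly in $w$, that

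- $m(w)$ and $\hat m(w)$ equal $\mathbb E_Gw+O_p(k^{-1/2})\|w\|$;
- $V(w)$ and $\hat V(w)$ equal $\operatorname{Var}_G(w)+O_p(k^{-1/2})\|w\|^2$.

By (A.5), $\hat Q=(1+o_p(1))Q$ uniformly. Since $\|w^*\|^2\le L^2/\lambda=o(k)$, we also have $\hat m(w^*)=1+o_p(1)$. Thus $\hat w=\hat w_\lambda$ exists with probability tending to one. Comparing it with $w^*/\hat m(w^*)$ gives

$$
Q(\hat w)\le(1+o_p(1))L^2 .
$$

It follows that $\varepsilon\|\hat w\|=o_p(1)$ and, by (A.5), that $(1+C)\varepsilon\|\hat w\|=o_p(L)$. The first term in the numerator of (5) is at most $(1+o_p(1))L$.

In (A.2), $C_0\sqrt{V(\hat w)}=O_p(L)$ and $Z_3\|\hat w\|=o_p(L)$. Hence $\hat y(\hat w)-\beta$ is $O_p(L)$, and it is $o_p(L)$ at constant effects. The second term in the numerator of (5) is therefore $o_p(L)$. This proves $\hat\chi\le\chi_C(\hat w)\le(1+o_p(1))L$.

Finally, $L(A_k)\le\sqrt{A_k}\,L(1)$, and $A_k$ may diverge arbitrarily slowly. Hence $\hat\chi/L(1)$ is bounded in probability.

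**Part (ii).** Write $a=a_k$ and $\mu=\mu_k$. Let $D$ be the smallest positive integer with

$$
\mu^D/\sqrt{D!}\le1/k .
$$

Then $D=O(\log k/\log\log k)$, and $D=O(1)$ if $\mu=O(k^{-c})$. Increasing $a$ strengthens the claim, so replace $a$ by $\max\{a,k^{-1/4}\}$. Under either choice of $a_k$, for every fixed $K$,

$$
K^D=k^{o(1)}\qquad\text{and}\qquad K^Da^{1/4}\to0. \tag{A.6}
$$

Write $L=L(a)$. For each sign, we construct a prior on $(\pi,\tau)$ with two properties.

1. With prior probability tending to one, $(\pi,\tau)\in\Theta_C$ and $\pm(\beta-\beta_0)\ge(1-\zeta)L$.
2. The marginal law of the data is within $o(1)$ in total variation of the law under $G$ and $\tau\equiv\beta_0$.

Coverage and property 1 give the stated event probability at least $1-\alpha-o(1)$ under the prior. Property 2 transfers this bound to the law in the theorem.

To verify property 2, transform cell $j$ to $(X_j,(Y_j-s_jX_j)/\sigma_j)$. This vector has identity covariance and mean $(\pi_j,\pi_j(\tau_j-s_j)/\sigma_j)$. The means will be independent across cells under each prior. It therefore suffices to show that $\mathcal D=o(k^{-1/2})$ in Lemma A.3, uniformly over cells.

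***Case 1: $C^2\sqrt k\ge\sqrt a$.*** We alter the first stages so that some are exactly zero, and place all heterogeneity in those cells.

Let $\rho=L^2/C^2$. In this case $a/\sqrt k\le a\lambda_C/C^2\le2\sqrt{a/k}$, so Lemma A.1 gives

$$
k^{-3/4}\le\rho=o(\sqrt k). \tag{A.7}
$$

Put $t=a^{1/4}/\sqrt k$ and $R=M+\sqrt{D+1}$, and let $U$ be uniform on $[0,R]$. Apply Lemma A.4 to $F=(1-t)G+tU$, obtaining $G'$, $\Lambda$, and $p$. Set

$$
B^2=\frac{\Lambda}{1-\Lambda}=(1-t)\,\mathbb E_G(p-1)^2+t\,\mathbb E_U(p-1)^2 .
$$

*Step 1: $B^2\ge(1-o(1))\rho$.* We may assume $B^2\le\rho$, so that $B^2=o(\sqrt k)$. For $l\le D+1$ we have $l!\le R^{2l}$. Applying (A.4) to $p(Rx)-1$ on $[0,1]$ therefore gives

$$
|p|_*^2\le K^D\,\mathbb E_U(p-1)^2\le K^DB^2/t .
$$

By Lemma A.2(a) with $d=D$, some $w\in\mathcal H$ satisfies

$$
\|w\|^2\le K^DB^2/t,\qquad\sup_{[-\mu,\mu]}|w-p|\le\frac{K^DB}{k\sqrt t}=o(\min\{B,1\}).
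$$

Because $\mathbb E_Fp=1$, we have $|\mathbb E_Gp-1|\le\sqrt t\,B/(1-t)\to0$. Hence $\mathbb E_Gw\to1$. Using $w/\mathbb E_Gw$ in (6), and then (A.6), gives

$$
\rho\le(1+o(1))\big\{\mathbb E_G(w-1)^2+2\sqrt{a/k}\,\|w\|^2\big\}\le(1+o(1))(1+2K^Da^{1/4})B^2=(1+o(1))B^2 .
$$

*Step 2: the priors.* Draw the $\pi_j$ independently from $G'$. Let $\Lambda_0=\min\{\Lambda,\rho/(1+\rho)\}$. Mark each cell with $\pi_j=0$ independently with probability $\Lambda_0/\Lambda$, and let $S$ be the total weight of the marked cells.

By Step 1, $\Lambda_0/(1-\Lambda_0)=(1+o(1))\rho$. By (A.7), both $n\Lambda_0$ and $n(1-\Lambda_0)$ diverge. The variable $S$ has mean $\Lambda_0$ and variance at most $\Lambda_0(1-\Lambda_0)/n$, so $S/(1-S)=(1+o_p(1))\rho$.

If $0<S<1$, set

$$
\tau_j=\beta_0\pm\frac{C\,\mathbf 1\{j\text{ is marked}\}}{\sqrt{S(1-S)}},
$$

and otherwise set $\tau\equiv\beta_0$. In the first event VCATE equals $C^2$ and $\beta-\beta_0=\pm C\sqrt{S/(1-S)}$. This gives property 1.

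*Step 3: the data.* Every cell has $\pi_j\tau_j=\pi_j\beta_0$. Lemma A.3 thus applies with $\Delta_l=|\mathbb E_{G'}\pi^l-\mathbb E_G\pi^l|$.

For $l\le2D$, moment matching gives $\Delta_l\le2tR^l$. For $l>2D$, use $|x|^l\le(3R)^{l-2D}x^{2D}$ on $[-3R,3R]$ to obtain

$$
\Delta_l\le2(3R)^{l-2D}\mu^{2D}+t(3R)^l .
$$

Now $R^2\le KD$ and $\mu^{2D}/\sqrt{(2D)!}\le k^{-2}$. By (A.3) and (A.6),

$$
\mathcal D\le K^D(t+k^{-2})=o(k^{-1/2}).
$$

***Case 2: $C^2\sqrt k<\sqrt a$.*** We keep $G$ and perturb the effects.

Let $\lambda=a\lambda_C\in[a/k,2a/k]$, and let $w$ solve (6) with $A=a$. Its first-order condition is

$$
C^2\operatorname{Cov}_G(w,g)+\lambda\langle w,g\rangle=L^2\,\mathbb E_Gg\qquad\text{for all }g\in\mathcal H .
$$

Define $\delta(x)=C^2\{1-w(x)\}/L$ and $\eta=L+\delta$. Both $\lambda\|w\|^2$ and $C^2\operatorname{Var}_G(w)$ are at most $L^2$. Hence

$$
\mathbb E_G\delta=0,\qquad\mathbb E_G\delta^2\le C^2,\qquad|\mathbb E_G[\eta g]|=\frac{\lambda|\langle w,g\rangle|}{L}\le\sqrt\lambda\,\|g\|. \tag{A.8}
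$$

By (3) and $\|w\|\ge1$, we have $|\delta|\le2C^2/\sqrt\lambda$. The bound $\lambda\ge a/k$ then gives $|\delta|\le2$. The bound $\lambda\ge aC^2/\sqrt k$ gives $\delta^2\le4C^2k^{3/4}$.

*Step 1: the priors.* Draw the $\pi_j$ from $G$ and set $\tau_j=\beta_0\pm(1-\zeta/2)\eta(\pi_j)$. If $C=0$, then $\delta=0$ and property 1 is immediate.

If $C>0$, the sum $\sum_jf_j\delta(\pi_j)^2$ has mean at most $C^2$ and variance $O(C^4k^{-1/4})$. Because of the factor $1-\zeta/2$, the parameter lies in $\Theta_C$ with probability tending to one. Moreover $\sum_jf_j\delta(\pi_j)=O_p(C/\sqrt k)=o_p(L)$, since $L^2\ge\lambda\ge C^2k^{-3/4}$. This gives property 1.

*Step 2: the data.* Lemma A.1 gives $L\to0$ and

$$
m_2L^2\le KC^2+K\lambda/\sqrt I=o(k^{-1/2}).
$$

Thus $|\eta|\le3$ for large $k$, and $\mathbb E_G[\pi^2\eta^2]\le2m_2L^2+2M^2C^2=o(k^{-1/2})$.

Expand each moment of the cell's mean vector to first order in $\eta$. A remainder arises only in total degree at least two. Lemma A.3 therefore applies with

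$$
\Delta_l=|\mathbb E_G[\pi^l\eta]|+\mathbb E_G[\pi^2\eta^2].
$$

For $l\le D$, apply Lemma A.2(a) with $d=D$ to $x^l/\sqrt{l!}$, and then (A.8). This gives

$$
|\mathbb E_G[\pi^l\eta]|/\sqrt{l!}\le K^D(\sqrt\lambda+1/k).
$$

For $l>D$, use $|\mathbb E_G[\pi^l\eta]|\le3\mu^l$ and (A.3). By (A.6),

$$
\mathcal D\le K^D\big(\sqrt{a/k}+1/k\big)+o(k^{-1/2})=o(k^{-1/2}).
$$

This completes both cases. If $G$ is supported on $[0,\mu]$, both constructions use only nonnegative first stages, by the last statement of Lemma A.4. ∎

### A.4 Proof of Theorem 3

Write $h=k^{(\gamma-1)/2}$ and

$$
\rho(\lambda)=\min\{\operatorname{Var}_G(w)+\lambda\|w\|^2:\ w\in\mathcal H,\ \mathbb E_Gw=1\}.
$$

Then $L(A)^2=C^2\rho(A\lambda_C/C^2)$, and $\lambda_C/C^2$ is of order $k^{-1/2}$. Assumption 1(b) and (c) hold in every case of the theorem, after enlarging $M$ if necessary.

**Part (i).** Take $A_k=\log k$ and $a_k=1/\log k$. For both, the argument of $\rho$ is $\lambda=k^{-1/2+o(1)}$. The condition on $\gamma$ implies

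$$
\lambda/h^{2d}\to0,\qquad\lambda/h^{2d+2}\to\infty .
$$

Let $p$ attain $B_d$, and put $w(x)=p(x/h)e^{-x^2/16}$. Then $\|w\|^2=O(h^{-2d})$, and $w(h\xi)\to p(\xi)$ uniformly on the support of $\xi$. Hence $\limsup\rho(\lambda)\le B_d^2$.

Conversely, the minimizer $w$ has $\|w\|^2=O(1/\lambda)$. By Lemma A.2(b), it differs on the support of $G$ from its Taylor polynomial of degree $d$ by $O(h^{d+1}/\sqrt\lambda)=o(1)$. That polynomial vanishes at zero and has mean $1+o(1)$. Hence $\liminf\rho(\lambda)\ge B_d^2$, and Theorem 2 gives the result.

**Part (ii).** Let $r=1$ if $\mathbb E\xi\ne0$, and $r=2$ otherwise. Then $|\mathbb E_Ge_r|$ is of order $h^r$, and $\sum_{l\ge r}\mathbb E_Ge_l^2=O(h^{2r})$. When $r=2$, also $\mathbb E_Ge_1=O(h^3)$. Thus $I$ is of order $h^{2r}$. Lemma A.1 and the choice $w=e_r/\mathbb E_Ge_r$ give

$$
\lambda h^{-2r}/K\le\rho(\lambda)\le K(1+\lambda h^{-2r}).
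$$

In the stated ranges of $\gamma$, it follows that $L(1)$ is of order $k^{-1/4}h^{-r}$. This equals $k^{3/4-\gamma}$ for $r=2$ and $k^{1/4-\gamma/2}$ for $r=1$. Apply Theorem 2, using $L(a_k)\ge\sqrt{a_k}\,L(1)$ with arbitrary $a_k\to0$.

**Part (iii).** Take $A_k=\log k$ and $a_k=k^{-1/\sqrt{\log\log k}}$, so that again $\lambda=k^{-1/2+o(1)}$. Write $d_-=\lfloor(1-\theta)d_k\rfloor$ and $d_+=\lceil(1+\theta)d_k\rceil$. If $d/d_k\to x>0$, Stirling's formula gives $d!=k^{x/2+o(1)}$ and $K^d=k^{o(1)}$.

By (A.4) and the density condition, $\sum_lq_l^2\le K^d\,\mathbb Eq(\xi)^2$ for polynomials of degree at most $d$. Apply this to $q=p-1$, where $p$ attains $B_d$ and $d\ge2$. Since $q(0)=-1$ and $B_d\le B_2<\infty$,

$$
B_d\ge K^{-d},\qquad|p|_*^2\le K^d\,d!.
$$

In particular, $B_{d_-}$ and $B_{d_+}$ are at least $k^{-o(1)}$.

Let $p$ attain $B_{d_-}$, and apply Lemma A.2(a) with $d=\lceil d_k\rceil$. For the resulting $w$, both $\lambda\|w\|^2$ and the squared approximation error on the support of $\xi$ are at most $k^{-\theta/2+o(1)}$. Hence $\rho(\lambda)\le(1+o(1))B_{d_-}^2$.

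The minimizer defining $\rho(\lambda)$ therefore has $\|w\|^2\le k^{1/2+o(1)}$. By Lemma A.2(b), it lies within $k^{-\theta/4+o(1)}$ of its Taylor polynomial of degree $d_+$. Hence $\rho(\lambda)\ge(1-o(1))B_{d_+}^2$.

Theorem 2 now gives both bounds. For $\xi$ uniform on $[0,b]$, equation (8) gives $B_d=\{d(d+2)\}^{-1/2}$. Letting $\theta\downarrow0$ proves the last claim. ∎

### A.5 Proof of Proposition 1

Each product used in the construction is unbiased and has second moment at most $M^{2d}$. There are finitely many such products per cell, and $\pi_j^2\le M$. By Chebyshev's inequality, uniformly over $w$ and over the model,

$$
\hat m(w)-m(w)=O_p(k^{-1/2})\|w\|,\qquad \hat y(w)-\sum_jf_jw(\pi_j)\tau_j=O_p(k^{-1/2})\|w\|,
$$

$$
\hat V(w)-V(w)=O_p(k^{-1/2})\|w\|^2 .
$$

Since $\varepsilon\sqrt k\to\infty$, these bounds and (2) imply the last display of Section A.1 with probability tending to one. This proves coverage.

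For the length, take a grid point $\lambda=A_k\lambda_C$ with $A_k$ of order $\log^3k$. Then $\varepsilon'C^2+\varepsilon^2(1+C)^2=o(\lambda)$. Let $p$ attain $B_d$, and set $w^*(x)=p(x/h)$. This function has $\mathbb E_Gw^*=1$, $\|w^*\|^2=O(h^{-2d})=o(k)$, and $Q(w^*)=C^2B_d^2+o(1)$.

The weighted sample moments of the $\pi_j$ are within $O_p(k^{-1/2})$ of those of $G$. As in the proof of Theorem 2(i), $Q(\hat w_\lambda)\le C^2B_d^2+o_p(1)$. Hence $\varepsilon\|\hat w_\lambda\|$ and $\varepsilon'\|\hat w_\lambda\|^2$ are $o_p(1)$, $\hat V(\hat w_\lambda)\le B_d^2+o_p(1)$, and $\hat y(\hat w_\lambda)=O_p(1)$. Substituting in (5) gives $\hat\chi\le CB_d+o_p(1)$. ∎

## References

Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis*. Oliver and Boyd.

Angrist, J. D. and I. Fernández-Val (2013). ExtrapoLATE-ing: External validity and overidentification in the LATE framework. In *Advances in Economics and Econometrics: Tenth World Congress*, Vol. 3. Cambridge University Press.

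Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Armstrong, T. B., M. Kolesár, and S. Kwon (2023). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Boot, T. and D. Nibbering (2024). Inference on LATEs with covariates. Working paper.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Annals of Statistics* 47, 93–126.

Chao, J. C. and N. R. Swanson (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73, 1673–1692.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Evdokimov, K. S. and M. Kolesár (2018). Inference in instrumental variables analysis with heterogeneous treatment effects. Working paper.

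Golub, G. H. (1973). Some modified matrix eigenvalue problems. *SIAM Review* 15, 318–334.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Jin, J. (2008). Proportion of non-zero normal means: Universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society, Series B* 70, 461–493.

Kwon, S. and L. Sun (2026). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454, version of August 2026.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. *Review of Economic Studies* 89, 2663–2686.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18, 4335–4358.

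Vestre, A. (2026). Inference on the TSLS estimand with weak instruments and treatment effect heterogeneity. arXiv:2606.07871.

Vilfort, V. (2026). Robust inference for weighted estimands. arXiv:2607.07524.

Wang, L. and E. Tchetgen Tchetgen (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *Journal of the Royal Statistical Society, Series B* 80, 531–550.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Yap, L. (2025). Inference with many weak instruments and heterogeneity. arXiv:2408.11193.
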